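# The Complexity of Allocation Matching for Structural Causal Bandits with Unobserved Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

In a structural causal bandit, an agent who knows the causal graph but not the mechanisms repeatedly chooses an intervention and collects a reward. For discrete variables with unobserved confounders, Wei, Elahi, Ghasemi and Kocaoglu gave an asymptotic regret lower bound $C\ln T$. Here $C$ is the value of a semi-infinite allocation program over canonical structural causal models. They left open whether this program can be solved efficiently. We answer with a dichotomy.

Call a graph *nested* if the parent sets within each confounded component form a chain. On nested graphs, we compute a feasible allocation in time polynomial in the size of the probability tables. Its cost is at most $C_\epsilon+K/\epsilon$ for all $\epsilon\in(0,1)$. Here $K$ is the number of interventions, and $C_\epsilon$ is the value of the program when the gaps in its constraints are shortened by a fraction $\epsilon$. Neither relaxation can be dropped unless P = NP.

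Now take any other graph whose nodes are all ancestors of the reward, with the domains and allowed interventions as part of the input. Then even exponentially weaker approximations are NP-hard. The hardness also affects learning. Up to factors polynomial in the table size, some instances admit regret $\ln T$ together with a worst-case guarantee of $\sqrt T$. Unless NP ⊆ BPP, every polynomial-time policy with that guarantee has regret $\sqrt T$ on infinitely many of them, at polynomially long horizons.

## 1 Introduction

Experiments in medicine, agriculture and economics are costly, and a decision-maker would like each one to be informative about others that were never run. A causal graph makes this possible, because different interventions act on the same mechanisms. Causal bandits [15, 18] formalize the resulting tradeoff between exploration and reward.

The possible savings are described by a program of Graves and Lai [11]. It asks for the cheapest allocation of samples that refutes every model in which another intervention is better. Wei et al. [26] wrote this program for graphs with unobserved confounders, using canonical structural causal models (SCMs) [2, 27]. Having no efficient way to solve it, they replaced it with a greedy rule, and their regret upper bound is not shown to approximate their lower bound. There are two apparent obstacles. The mean reward is a non-concave function of the canonical parameters, and the number of parameters is exponential in the size of the probability tables.

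General results on structured bandits do not remove these obstacles. The algorithms in [4, 8] call a solver for the program or for its inner minimization. The statistically optimal methods in [9, 25] also optimize over the model class. Convex duality applies when the class is convex [23], and polynomial-time solvers exist for several combinatorial semi-bandits [6]. Causal model classes are generally not convex. Recent sampling methods for causal bandits give Bayesian guarantees without latent confounding [10].

On the negative side, regret lower bounds can be hard to compute for structured Markov decision processes [3]. Computational–statistical gaps are known for reinforcement learning with linear function approximation [13]. Hidden variables impose inequality constraints [14, 20], and the related correlation polytopes are NP-hard [19]. To our knowledge, no earlier work classifies the causal graphs on which the allocation program is tractable.

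We show that the first obstacle costs little, and that the second is unavoidable outside an explicit class of graphs. Our contributions are as follows.

- We prove a dichotomy for approximating the program. It covers every graph whose nodes are all ancestors of the reward, with finite domains and the intervention set given as input. Unless P = NP, the tractable graphs are exactly the nested ones (Theorem 2).
- On each hard graph, we separate polynomial-time policies from unrestricted ones, assuming NP ⊄ BPP. Among policies with a $\sqrt T$ worst-case guarantee, the separation is $\sqrt T$ against $\ln T$, up to factors polynomial in the table size (Theorem 4). This applies to the three-node graph of the first experiment in [26], with the same intervention targets and larger domains.
- On every graph, we reduce the program to weighted maximum likelihood. The price is a relative slack in the gaps and an additive term that does not depend on them (Theorem 7). Both are needed for polynomial time unless P = NP (Proposition 10).
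- For a known horizon, we give a policy that asymptotically attains the resulting regret constant and calls the solver at most once (Theorem 8).

## 2 Problem Statement and Background

### 2.1 Canonical Structural Causal Model

A causal graph $\mathcal G$ is a directed acyclic graph on nodes $V_1,\dots,V_n$, listed in topological order, together with bidirected edges. Its *c-components* $\mathbf V^1,\mathbf V^2,\dots$ are the connected components of the bidirected part. Every node has a finite domain, and $\Omega$ is the set of joint values. One node $Y$ is the reward. It takes values in $[0,1]$ and cannot be intervened on. A node counts as its own ancestor.

**Definition 1 (Canonical SCM).** A response function $f_i$ maps values of the parents $\mathsf{Pa}(V_i)$ to values of $V_i$. A canonical SCM $\theta=(\theta_j)_j$ assigns to each c-component an arbitrary joint law $\theta_j$ of its response functions. Different c-components are independent.

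An intervention $s$ fixes the values of a set $\mathbf S$ of nodes. For $v\in\Omega$ consistent with $s$,
$$P^\theta_s(v)=\prod_j\phi_j(s,v;\theta_j),\qquad \phi_j(s,v;\theta_j)=\theta_j\big(f_i(\mathsf{pa}_i)=v_i\ \text{for all }V_i\in\mathbf V^j\setminus\mathbf S\big).\tag{1}$$
Other values of $v$ have probability zero. Each factor is linear in $\theta_j$, so $\ln P_s^\theta(v)$ is concave in $\theta$.

### 2.2 Causal Bandit Problem and Allocation Program

Let $\mathcal I$ be a set of $K\ge2$ allowed interventions, also called arms. As in [26], the model class $\mathcal M_{\mathcal G}$ consists of all tuples $(P_s^\theta)_{s\in\mathcal I}$. The true tuple $P$ is unknown. In each round the agent chooses an arm $s$ and observes a fresh sample of all nodes from $P_s$.

Write $\mu(Q)$ for the mean reward under a distribution $Q$. Put $\mu_s=\mu(P_s)$, $\mu_*=\max_s\mu_s$ and $\Delta_s=\mu_*-\mu_s$. The regret $R_T$ is the expected sum of the gaps of the first $T$ chosen arms. Whenever we refer to the allocation program, we assume a unique optimal arm $s_*$.

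**Definition 2 (Allocation program).** An allocation is a nonnegative vector $(\eta_s)_{s\ne s_*}$, with cost $\sum_s\eta_s\Delta_s$. It *refutes* $P'$ if $\sum_s\eta_sD(P_s\|P'_s)\ge1$, where $D$ is the Kullback–Leibler divergence and $0\cdot\infty=0$. For $\epsilon<1$, it is *$\epsilon$-feasible* if it refutes every $P'\in\mathcal M_{\mathcal G}$ such that
$$P'_{s_*}=P_{s_*}\quad\text{and}\quad\mu(P'_s)>\mu_*-\epsilon\Delta_s\ \text{ for some }s\ne s_*.$$
Let $C_\epsilon$ be the infimum of the costs of $\epsilon$-feasible allocations, and let $C=C_0$.

We say *feasible* for $0$-feasible. By [26, Theorem 1], a policy with subpolynomial regret on every instance satisfies $\liminf_T R_T/\ln T\ge C$.

As a computational problem, the program takes as input the domains, the set $\mathcal I$, and the tables of a tuple $P\in\mathcal M_{\mathcal G}$. All numbers are rational and written in binary. The *table size* is $N=K|\Omega|$. Means and the best arm can be read from the tables, so neither inference nor planning is a source of hardness.

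## 3 Nested Graphs and the Space of Interventional Distribution Tuples

**Definition 3 (Nested graph).** A c-component is nested if any two of its nodes $A,B$ satisfy $\mathsf{Pa}(A)\subseteq\mathsf{Pa}(B)$ or $\mathsf{Pa}(B)\subseteq\mathsf{Pa}(A)$. A graph is nested if all its c-components are.

Unconfounded graphs, the bow graph and the front-door graph are nested. So is a complete directed acyclic graph with arbitrary confounding. The instrumental graph, $I\to A\to Y$ with $A\leftrightarrow Y$, is not nested. Neither are the other two experimental graphs in [26].

A nested component has a short description. The proof is a gluing argument of the kind introduced by Vorob'ev [24].

**Lemma 1.** *Let a c-component consist of $W_1,\dots,W_k$, with $\mathsf{Pa}(W_1)\subseteq\dots\subseteq\mathsf{Pa}(W_k)$. For each value $z$ of $\mathsf{Pa}(W_k)$, let $\pi_z$ be a distribution on the values of $(W_1,\dots,W_k)$. The following are equivalent.*

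1. *There are random response functions such that $(f_1(z),\dots,f_k(z))\sim\pi_z$ for every $z$.*
2. *For every $i$, the marginal of $\pi_z$ on the first $i$ coordinates depends on $z$ only through $\mathsf{Pa}(W_i)$.*

Here each $f_i$ reads only its own parents from $z$. Condition 2 defines a polytope with at most $|\Omega|^2$ coordinates. The factor in (1) is linear in these coordinates: for $z$ read from $v$, it is the $\pi_z$-probability of agreeing with $v$ outside $\mathbf S$.

We parameterize nested components by these polytopes, and other components by their canonical simplices. Let $\Theta$ be the product, and let $d$ be the length of its description. On nested graphs, $d$ is polynomial in $n$ and $N$.

**Theorem 2 (Dichotomy).** *Assume P ≠ NP. Fix a causal graph in which every node is an ancestor of the reward. The following are equivalent.*

1. *The graph is nested.*
2. *For some polynomial $h$, a polynomial-time algorithm computes on every input a number $\widehat C$ with $C\le\widehat C\le h(N)(C_{1/4}+1)$.*

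The theorem follows from Theorems 3 and 7, which prove stronger statements in the two directions. Proofs not given in the main text are in the appendices.

## 4 Computational Lower Bounds

In this section, $\mathcal G$ is any fixed graph that is not nested and whose nodes are all ancestors of $Y$.

**Theorem 3.** *It is NP-hard to distinguish inputs on $\mathcal G$ with $C\ge2^N$ from inputs with $C_{1/4}\le24K$.*

The reduction uses arms with noisy rewards and gaps of order $\delta$. Comparing their sample means costs regret of order $1/\delta$. Checking that their unobserved outcomes have probability $O(\delta)$ costs only a constant per arm. Because of the confounder, those checks can imply that one arm dominates the others unit by unit. Deciding whether they do amounts to deciding that a Boolean formula is unsatisfiable.

A learner need not compute $C$, so Theorem 3 does not itself limit regret. The next theorem does. Call a policy *efficient* if, given the domains, $\mathcal I$ and $T$, it runs in randomized time polynomial in $T$ and the length of this description.

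**Theorem 4 (Regret separation).** *There is a family $\mathcal E$ of instances on $\mathcal G$, all with $C\le24K$, for which the following hold with absolute implied constants.*

*(a) For all $T\ge2$, a policy with unrestricted computation has regret $O(\sqrt{NT\ln T})$ on every instance and $O(N^2\ln T)$ on every instance in $\mathcal E$.*

*(b) Assume NP ⊄ BPP. Let an efficient policy have regret at most $N^pT^\alpha$ on every instance on $\mathcal G$, for an integer $p\ge1$ and a rational $\alpha\in[1/2,1)$. For every integer $q>p/(1-\alpha)$, there are infinitely many instances in $\mathcal E$ on which its regret at $T=N^q$ is $\Omega(T^{1-\alpha}/N^p)$.*

For $\alpha=1/2$ and large $q$, the exponent of $T$ in the lower bound approaches $1/2$. The tradeoff between $T^\alpha$ and $T^{1-\alpha}$ is the one faced by a learner who favors one arm of an unstructured bandit [16]. Part (a) shows that the causal graph removes this tradeoff on $\mathcal E$. Part (b) shows that efficient learners remain subject to it.

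**Remark 1.** On the instrumental graph, the construction uses exactly the arms $do(I=i)$ and $do(A=j)$. These are the interventions on the possibly optimal minimal intervention sets [18], as used in [26]. On other graphs the reduction chooses $\mathcal I$.

## 5 Likelihood-based Causal Bandit Algorithm

### 5.1 Convex Certificates

For distributions with $D(Q\|P')<\infty$, define
$$\ell(Q,P')=\sum_{v:\,Q(v)>0}y(v)\,Q(v)\ln\frac{P'(v)}{Q(v)},$$
where $y(v)$ is the reward coordinate of $v$. Reward-weighted log-likelihood is a familiar lower bound in policy search [7]. We use the fact that its error is at most the divergence that exploration controls.

**Lemma 5.** $\ \ell(Q,P')\le\mu(P')-\mu(Q)\le\ell(Q,P')+D(Q\|P')$.

*Proof.* Put $r(v)=P'(v)-Q(v)-Q(v)\ln(P'(v)/Q(v))$, with $r(v)=P'(v)$ when $Q(v)=0$. Then $r\ge0$ and $\sum_vr(v)=D(Q\|P')$. Also $\sum_vy(v)r(v)=\mu(P')-\mu(Q)-\ell(Q,P')$. The claim follows from $0\le y\le1$. ∎

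A *certificate problem* consists of the following rational data:

- a tuple of distributions $Q=(Q_x)_{x\in\mathcal I}$, not necessarily in $\mathcal M_{\mathcal G}$;
- a reference arm $s_0$ and targets $g_s>0$ for $s\ne s_0$;
- costs $c_x>0$ for all arms;
- a polytope $F\subseteq\Theta$.

Write $D_x(\theta)=D(Q_x\|P_x^\theta)$ and $\ell_s(\theta)=\ell(Q_s,P_s^\theta)$. Let $F^+$ be the convex set of $\theta\in F$ at which every $D_x$ is finite. We require $F^+\ne\emptyset$. For nonnegative vectors $\eta,\lambda$ indexed by $\mathcal I$, with $\lambda_{s_0}=0$, put
$$H_s(\eta,\lambda)=\inf_{\theta\in F^+}\Big\{\sum_{x}\eta_xD_x(\theta)+\lambda_s\big(g_s-\ell_s(\theta)\big)\Big\}.\tag{2}$$
The pair $(\eta,\lambda)$ is a *certificate* if $H_s(\eta,\lambda)\ge1$ for all $s\ne s_0$. Its cost is $\sum_xc_x(\eta_x+\lambda_x)$.

Up to a constant, the objective in (2) is a nonnegative combination of the convex functions $-\ln P_x^\theta(v)$. Evaluating $H_s$ is therefore a weighted maximum-likelihood problem. Since $H_s$ is concave, finding a cheapest certificate is a convex program.

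**Lemma 6.**

*(a) If $(\eta,\lambda)$ is a certificate, then $\sum_x(\eta_x+\lambda_x)D_x(\theta)\ge1$ whenever $\theta\in F^+$ and $\mu(P_s^\theta)-\mu(Q_s)\ge g_s$ for some $s\ne s_0$.*

*(b) Let $g'_s<g_s$. Suppose $\sum_x\eta_xD_x(\theta)\ge1$ whenever $\theta\in F^+$ and $\mu(P_s^\theta)-\mu(Q_s)>g'_s$ for some $s\ne s_0$. Then $(\eta,\lambda)$ is a certificate for some $\lambda$ with $\lambda_s\le1/(g_s-g'_s)$.*

*(c) A rational certificate whose cost is within $1$ of the infimum can be computed in time polynomial in $d$ and the length of the data.*

### 5.2 The Policy

The policy estimates an allocation, verifies the estimate on fresh samples, and commits. This outline follows [17, 9]. The certificate makes the allocation computable and reduces verification to a comparison of frequencies.

**Algorithm 1: Certified Allocation Matching**

*Input:* $\mathcal G$, the domains, $\mathcal I$ and $T\ge2$. Stop whenever $T$ pulls have been made.

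*Set:* $\tau=\lceil\ln T\rceil$, $n_0=\lceil\tau^{2/3}\rceil$, $\gamma=1/\lceil\tau^{1/20}\rceil$ and $\kappa=\gamma^5$.

1. **Estimate.** Pull each arm $n_0$ times. Let $Q$ be the empirical tuple, $s_0$ an empirically best arm, and $\hat\Delta_s$ the empirical gaps. If $\hat\Delta_s<\gamma$ for some $s\ne s_0$, go to step 4.
2. **Allocate.** Apply Lemma 6(c) with $F=\Theta$, $g_s=\hat\Delta_s-\gamma/2$, $c_s=\hat\Delta_s$ and $c_{s_0}=\gamma$. Put $w=\eta+\lambda$, then add $2/\gamma^2$ to $w_{s_0}$.
3. **Verify.** Pull each arm $x$ another $n_x=n_0+\lceil(1+\gamma)w_x\tau\rceil$ times. Let $\bar Q$ be the empirical tuple of these new samples. If $\bar Q\ge(1-\kappa)Q$ entrywise, play $s_0$ until the end.
4. **Fall back.** Otherwise run UCB1 [1] from scratch.

## 6 Approximation and Regret Analysis

**Theorem 7 (Solving the program).** *For every causal graph and rational $\sigma\in[-1,0]$, one can compute a $\sigma$-feasible allocation whose cost is at most*
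$$C_{\sigma+\epsilon}+K/\epsilon\qquad\text{for every }\epsilon\in(0,1).$$
*The time is polynomial in $d$ and the input length. On nested graphs it is polynomial in the input length alone.*

With $\sigma=0$, the allocation satisfies every constraint of the original program. With $\sigma=-\epsilon$, it costs at most $C+K/\epsilon$ and refutes every alternative in which some arm $s$ beats $s_*$ by more than $\epsilon\Delta_s$. The additive term depends on neither the gaps nor the number of c-components.

**Theorem 8 (Regret).** *For every causal graph and every fixed $P\in\mathcal M_{\mathcal G}$, Algorithm 1 has regret $O(\ln^2T)$. If the optimal arm is unique, then*
$$\limsup_{T\to\infty}\frac{R_T}{\ln T}\le\inf_{0<\epsilon<1}\Big(C_\epsilon+\frac K\epsilon\Big).$$
*Step 2 runs at most once, in time polynomial in $d$, $N$, the description length and $\ln\tau$.*

No continuity or uniqueness of the optimal allocation is assumed. Away from the boundary of the model class, the bound can be compared directly with $C$.

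**Proposition 9.** *Fix the graph, the domains and $\mathcal I$. Let $\Gamma$ be a compact set of canonical SCMs that give positive probability to every tuple of response functions. For every $\zeta>0$ there is $L<\infty$ such that all instances from $\Gamma$ with a unique optimal arm satisfy*
$$\inf_{0<\epsilon<1}(C_\epsilon+K/\epsilon)\le(1+\zeta)C+L.$$

Thus, on $\Gamma$, the ratio of the upper bound to the lower bound tends to $1$ as $C\to\infty$. In general, neither relaxation in Theorem 7 can be removed unless P = NP.

**Proposition 10.** *On one nested graph with seven nodes, and with two arms, it is NP-hard to distinguish (i) $C\ge2^N$ from $C=0$, and (ii) $C>0$ from $C_{1/N}=0$.*

Part (i) shows that the slack in the gaps is needed even when an additive term is allowed. Part (ii) shows the converse.

## 7 Conclusion

For graphs whose nodes are all ancestors of the reward, and unless P = NP, the allocation program has a polynomial-time approximation in the sense of Theorem 2 exactly when no c-component contains incomparable parent sets. One incomparable pair makes the program hard and, unless NP ⊆ BPP, raises the regret of efficient learners.

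Our running times are measured against explicit tables, which can be exponential in the number of nodes. The dichotomy also treats the intervention set as input. The classification for possibly optimal minimal intervention sets alone remains open.

## References

[1] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.

[2] A. Balke and J. Pearl. Counterfactual probabilities: Computational methods, bounds and applications. *UAI*, 1994.

[3] V. Boone and O.-A. Maillard. The regret lower bound for communicating Markov decision processes. Preprint, 2025.

[4] R. Combes, S. Magureanu, and A. Proutiere. Minimal exploration in structured stochastic bandits. *NeurIPS*, 2017.

[5] T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, 2006.

[6] T. Cuvelier, R. Combes, and E. Gourdin. Asymptotically optimal strategies for combinatorial semi-bandits in polynomial time. *ALT*, 2021.

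[7] P. Dayan and G. Hinton. Using expectation-maximization for reinforcement learning. *Neural Computation*, 1997.

[8] R. Degenne, H. Shao, and W. Koolen. Structure adaptive algorithms for stochastic bandits. *ICML*, 2020.

[9] K. Dong and T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. *ICLR*, 2023.

[10] M. Q. Elahi, M. Kocaoglu, and M. Ghasemi. Information-directed sampling for causal bandits. arXiv:2607.15577, 2026.

[11] T. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 1997.

[12] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] D. Kane, S. Liu, S. Lovett, and G. Mahajan. Computational-statistical gap in reinforcement learning. *COLT*, 2022.

[14] C. Kang and J. Tian. Inequality constraints in causal models with hidden variables. *UAI*, 2006.

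[15] F. Lattimore, T. Lattimore, and M. Reid. Causal bandits: Learning good interventions via causal inference. *NeurIPS*, 2016.

[16] T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.

[17] T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

[18] S. Lee and E. Bareinboim. Structural causal bandits: Where to intervene? *NeurIPS*, 2018.

[19] I. Pitowsky. Correlation polytopes: Their geometry and complexity. *Mathematical Programming*, 1991.

[20] M. Sachs, E. Gabriel, R. Evans, and A. Sjölander. Deriving complete constraints in hidden variable models. arXiv:2601.11242, 2026.

[21] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

[22] J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.

[23] B. Van Parys and N. Golrezaei. Optimal learning for structured bandits. arXiv:2007.07302, 2020.

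[24] N. Vorob'ev. Consistent families of measures and their extensions. *Theory of Probability and Its Applications*, 1962.

[25] A. Wagenmaker and D. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. *COLT*, 2023.

[26] L. Wei, M. Q. Elahi, M. Ghasemi, and M. Kocaoglu. Approximate allocation matching for structural causal bandits with unobserved confounders. *NeurIPS*, 2023.

[27] J. Zhang, J. Tian, and E. Bareinboim. Partial counterfactual identification from observational and experimental data. *ICML*, 2022.

# Appendices

We use three standard facts [5].

- **Pinsker's inequality.** The total variation distance between $Q$ and $P$, and hence $|\mu(Q)-\mu(P)|$, is at most $\sqrt{D(Q\|P)/2}$.
- **Method of types.** The empirical distribution of $m$ draws from $P$ has at most $(m+1)^{|\Omega|}$ possible values. It equals $Q$ with probability at most $e^{-mD(Q\|P)}$.
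- **Support bound.** $D(Q\|P)\ge-\ln P(\operatorname{supp}Q)\ge P(\Omega\setminus\operatorname{supp}Q)$.

## A Proofs of the Lower Bounds

### A.1 The Hard Instances

Let $\varphi$ be a nonempty 3-CNF formula on variables $1,\dots,m$, and let $\delta\in(0,1/32]$ be rational.

**Registers and checks.** The *registers* are $*,0,1,\dots,m$. Register $j$ holds one of the six numbers
$$y_j=\xi_j/2+\delta t_j,\qquad \xi_j\in\{0,1\},\quad t_j\in\{0,1,3\}.$$
Read a positive literal on variable $k$ as the condition $t_k=1$, and a negative literal as $t_k=0$. The *checks* are the disjunctions
$$\text{(clause)}\ \vee\ (\xi_j=0)\ \vee\ (\xi_0=1),$$
one for each clause and each $j\in\{1,\dots,m\}$, together with the *final check* $(\xi_0=0)\vee(\xi_*=1)$.

Each check mentions at most five registers. A *witness* for a check is a register at which one of its conditions holds. A *configuration* consists of the values $y_j$ and one register $a_i$ for each check $i$. It is *valid* if $t_*=3$, all other $t_j$ lie in $\{0,1\}$, and every $a_i$ is a witness for check $i$.

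Define a law $\nu$ on valid configurations. All $\xi_j$ equal one fair bit $\xi$. The values $t_j$ for $j\ne*$ are further independent fair bits. Each $a_i$ is uniform among the witnesses for $i$. A witness exists because all $\xi_j$ agree.

**Embedding in $\mathcal G$.** Choose nodes $A,B$ in one c-component with incomparable parent sets, with $A$ earlier than $B$. Choose $I\in\mathsf{Pa}(A)\setminus\mathsf{Pa}(B)$. If $A\in\mathsf{Pa}(B)$, put $J=A$. Otherwise choose $J\in\mathsf{Pa}(B)\setminus\mathsf{Pa}(A)$. Fix a directed path from $B$ to $Y$, possibly of length zero. It avoids $A$, $I$ and $J$, since they precede $B$.

The domain of $I$ is the set of checks. The domains of $A$ and $J$ are the set of registers. Nodes on the path take the six values above. All remaining nodes are binary, and every arm sets them to $0$.

With those nodes fixed, any tuple of response functions determines a configuration through
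$$a_i=f_A(I=i),\qquad y_j=f_B(J=j).$$
Conversely, any law on configurations gives a canonical SCM. Use these formulas for $f_A$ and $f_B$, let each later node on the path copy its predecessor, and give the other nodes constant response functions.

**Arms.** We describe the outcomes in such an SCM.

- If $J=A$, there is an arm $do(A=j)$ for each register, which reveals and pays $y_j$. There is also an arm $do(I=i)$ for each check, which reveals $(a_i,y_{a_i})$ and pays $y_{a_i}$. Let $s_*=do(A=*)$.
- If $J\ne A$, there is an arm $do(I=i,J=j)$ whenever check $i$ mentions register $j$. It reveals $(a_i,y_j)$ and pays $y_j$. Let $s_*$ be the unique arm with $j=*$.

Let $P=P^{\varphi,\delta}$ be the instance defined by $\nu$. Its table size is polynomial in the size of $\varphi$ and does not depend on $\delta$. Its tables are computable in polynomial time, since each outcome depends on boundedly many random choices.

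We have $\mu_*=1/4+3\delta$. Under $\nu$, $y_*-y_j\in\{2\delta,3\delta\}$ for $j\ne*$. An arm other than $s_*$ can be paid $y_*$ only through the witness of the final check, which requires $\xi_*=1$. Hence
$$\delta\le\Delta_s\le3\delta\qquad(s\ne s_*).\tag{3}$$

**Lemma 11.** *Suppose $\varphi$ is unsatisfiable. For $P'\in\mathcal M_{\mathcal G}$, put $u=\sum_xP'_x(\Omega\setminus\operatorname{supp}P_x)$. Then for all $s\ne s_*$,*
$$\mu(P'_s)\le\mu(P'_{s_*})-2\delta P'_{s_*}(Y<1/2)+2u.$$

*Proof.* Draw the response functions of a canonical SCM for $P'$, and evaluate every arm on this one draw. Let $Y_x$ be the reward of arm $x$. Let $E$ be the event that every arm $x$ has its outcome in $\operatorname{supp}P_x$. The complement of $E$ has probability at most $u$.

On $E$, the path copies $B$ to $Y$ under every arm. The configuration is also valid. Indeed, each register is revealed by some arm, which forces the ranges of the $t_j$. If $J=A$, the arm $do(I=i)$ forces $a_i$ to be a witness. If $J\ne A$, any arm with $I=i$ forces $a_i$ to be mentioned in check $i$, and then $do(I=i,J=a_i)$ forces it to be a witness.

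The assignment $(t_1,\dots,t_m)$ falsifies some clause. The checks for that clause give $\xi_j\le\xi_0$ for $1\le j\le m$, and the final check gives $\xi_0\le\xi_*$. Thus $y_j\le y_*-2\delta$ for every $j\ne*$. An arm $s\ne s_*$ reads register $*$ only if $\xi_*=1$. Therefore, both on and off $E$,
$$Y_s-Y_{s_*}\le-2\delta\,\mathbb 1\{Y_{s_*}<1/2\}+2\cdot\mathbb 1_{E^c}.$$
Take expectations. ∎

**Lemma 12.** *Suppose $\varphi$ is satisfiable, and let $c_0=10240$. There is $P'\in\mathcal M_{\mathcal G}$ such that $P'_{s_*}=P_{s_*}$, $\max_s\mu(P'_s)\ge\mu_*+\delta$, and $D(P_s\|P'_s)\le c_0\delta^2$ for all $s$.*

*Proof.* Define a configuration $\omega$ as follows. Let $(t_1,\dots,t_m)$ satisfy $\varphi$, and put $t_0=0$ and $t_*=3$. Put $\xi_1=\dots=\xi_m=1$ and $\xi_0=\xi_*=0$. For each clause check, choose a variable that satisfies the clause as witness. For the final check, choose register $0$.

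The outcome of any arm on $\omega$ has probability at least $1/40$ under $\nu$. To reproduce it, it suffices to match $\xi_j$ and $t_j$ at the revealed register, match $t_k$ at the witness $k$, and select that witness among at most five.

Let $\nu_1$ be the equal mixture of the point mass at $\omega$ and $\nu(\cdot\mid\xi=1)$. Let $Q$ be the corresponding tuple. Then $Q_s\le21P_s$ for every arm. The outcome of $s_*$ on $\omega$ is its unique outcome under $\nu(\cdot\mid\xi=0)$, so $Q_{s_*}=P_{s_*}$.

Put $\rho=16\delta\le1/2$, and let $P'$ come from the law $(1-\rho)\nu+\rho\nu_1$. Then $P'=(1-\rho)P+\rho Q$ and $P'_{s_*}=P_{s_*}$. An arm that always reads register $1$ has mean at least $(1-\rho)/4+\rho/2=\mu_*+\delta$. Finally,
$$D(P_s\|P'_s)\le\sum_{v\in\operatorname{supp}P_s}\frac{(P_s(v)-P'_s(v))^2}{P'_s(v)}\le\frac{\rho^2}{1-\rho}\Big(\sum_{v\in\operatorname{supp}P_s}\frac{Q_s(v)^2}{P_s(v)}-1\Big)\le40\rho^2=c_0\delta^2.\qquad∎$$

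### A.2 Proof of Theorem 3

Suppose $\varphi$ is unsatisfiable, and take $\eta_s=8/\delta$. Let $P'$ satisfy $P'_{s_*}=P_{s_*}$ and not be refuted. The support bound gives $u<\delta/8$. By Lemma 11 and (3),
$$\mu(P'_s)\le\mu_*-3\delta/4\le\mu_*-\Delta_s/4.$$
So $\eta$ is $1/4$-feasible, and $C_{1/4}\le24K$.

Suppose $\varphi$ is satisfiable. Every feasible allocation refutes the model of Lemma 12, so $\sum_s\eta_s\ge1/(c_0\delta^2)$. By (3), $C\ge1/(c_0\delta)$. Take $\delta=2^{-N}/c_0$, which has polynomially many bits. ∎

### A.3 Proof of Theorem 4

Let $\mathcal E$ consist of the instances $P^{\varphi,\delta}$ with $\varphi$ unsatisfiable. They satisfy $C\le C_{1/4}\le24K$.

**Part (a).** We may assume $K\le T$, since both bounds are trivial otherwise. Put
$$\beta=\ln K+(|\Omega|+2)\ln(T+1),\qquad r_i=\sqrt{\beta/(2i)}.$$
Let $Q_{s,i}$ be the empirical distribution of the first $i$ samples of arm $s$. All arms start active. In sweep $i$, the policy pulls each active arm once and then proceeds as follows.

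- If all arms are still active, it considers all $P'\in\mathcal M_{\mathcal G}$ with $D(Q_{s,i}\|P'_s)\le\beta/i$ for every $s$. If one arm is optimal in all these models, it commits to that arm.
- If it has not committed, it discards each arm whose empirical mean is more than $4r_i$ below that of the best active arm.

By the method of types, with probability at least $1-1/T$ we have $D(Q_{s,i}\|P_s)\le\beta/i$ for all $s$ and all $i\le T$. The complement contributes at most $1$ to the regret.

On this event, empirical means are accurate to $r_i$, and any commitment is to an optimal arm. An arm discarded at sweep $i$ has gap greater than $2r_i$. An arm that survives sweep $i$ has gap at most $6r_i$. Summing over pulls and applying Cauchy–Schwarz gives regret $O(K+\sqrt{K\beta T})=O(\sqrt{NT\ln T})$.

Now let $P\in\mathcal E$, and put $i_0=\lceil8K\beta/\delta\rceil$. Suppose all arms are active at sweep $i_0$. Every model considered then has $u\le K\beta/i_0\le\delta/8$ and $P'_{s_*}(Y<1/2)\ge1/2-2r_{i_0}\ge1/4$. Lemma 11 makes $s_*$ optimal in each, so the policy commits.

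If instead some arm was discarded earlier, then $2r_{i_0}<3\delta$ by (3). Hence $6r_{81i_0}<\delta$, and no suboptimal arm survives sweep $81i_0$. In both cases the regret is at most $81i_0\cdot3\delta K+1=O(N^2\ln T)$.

**Part (b).** Given $\varphi$, put $T=N^q$. Choose a power of two $\delta$ between $20N^pT^{\alpha-1}$ and $40N^pT^{\alpha-1}$. Since $q(1-\alpha)>p$, we have $\delta\to0$ as $N\to\infty$. Put $M=\lfloor1/(50c_0\delta^2)\rfloor$. Then $M\le T/2$, because $\delta\ge20/\sqrt T$.

Simulate the policy on $P^{\varphi,\delta}$. Stop and accept if it makes $M$ pulls of arms other than $s_*$ within $T$ rounds. This takes randomized polynomial time, with negligible sampling error.

Suppose $\varphi$ is satisfiable, and let $P'$ be the model of Lemma 12. Under $P'$, the arm $s_*$ has gap at least $\delta$. By Markov's inequality, it is pulled more than $T/2$ times with probability at most $2N^pT^\alpha/(\delta T)\le0.1$. So the same experiment run on $P'$ accepts with probability at least $0.9$.

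Pulls of $s_*$ have the same law under $P$ and $P'$. By the chain rule, the divergence between the two stopped transcripts is at most $Mc_0\delta^2\le1/50$. Pinsker's inequality shows that the simulation on $P$ accepts with probability at least $0.8$.

Suppose $\varphi$ is unsatisfiable and $R_T\le\delta M/4$. By (3) and Markov's inequality, the simulation accepts with probability at most $1/4$. If this regret bound held for all but finitely many unsatisfiable formulas, 3-SAT would be in BPP. Hence infinitely many of them have
$$R_T>\delta M/4=\Omega(1/\delta)=\Omega(T^{1-\alpha}/N^p).\qquad∎$$

## B Analysis of the Algorithm

### B.1 Supporting Lemmas

*Proof of Lemma 1.* Condition 1 implies condition 2 because $f_1,\dots,f_i$ read only coordinates in $\mathsf{Pa}(W_i)$.

For the converse, generate the response functions in order. Suppose $f_1,\dots,f_{i-1}$ have been generated. For each value $u$ of $\mathsf{Pa}(W_i)$, the values $f_1(u),\dots,f_{i-1}(u)$ are defined, by nestedness. Draw $f_i(u)$ from the conditional law of coordinate $i$ under $\pi_z$ given these values, where $z$ extends $u$. Condition 2 makes this law independent of the extension. By induction, the first $i$ responses have the required joint law for every $z$. ∎

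The next lemma is the c-component formula of Tian and Pearl [22] in the form we need.

**Lemma 13.** *Let $P\in\mathcal M_{\mathcal G}$ and $s\in\mathcal I$. Then $P_s^\theta=P_s$ if and only if*
$$\phi_j(s,v;\theta_j)=\prod_{V_i\in\mathbf V^j}P_s(v_i\mid v_1,\dots,v_{i-1})\quad\text{for all $j$ and all }v\in\operatorname{supp}P_s.\tag{4}$$

*Proof.* Let $\phi_{j,i}$ be the factor in (1) with its event restricted to $V_1,\dots,V_i$. Then $P_s^\theta(v_1,\dots,v_i)=\prod_j\phi_{j,i}$. Only the factor whose component contains $V_i$ changes between $i-1$ and $i$. So the conditional probability of $v_i$ is $\phi_{j,i}/\phi_{j,i-1}$ for that component. If $P_s^\theta=P_s$, telescoping gives (4).

Conversely, multiplying (4) over $j$ shows that $P_s^\theta$ and $P_s$ agree on $\operatorname{supp}P_s$. Both have total mass $1$, so they are equal. ∎

### B.2 Proof of Lemma 6

**Part (a).** By Lemma 5, $g_s-\ell_s(\theta)\le D_s(\theta)$. Substituting in (2) gives $1\le\sum_x\eta_xD_x(\theta)+\lambda_sD_s(\theta)$.

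**Part (b).** Fix $s$, and let $\lambda_s$ range over $[0,1/(g_s-g'_s)]$. For each $\theta\in F^+$, some value in this interval makes the objective in (2) at least $1$. If $\mu(P_s^\theta)-\mu(Q_s)>g'_s$, take $\lambda_s=0$. Otherwise Lemma 5 gives $\ell_s(\theta)\le g'_s$, and the right endpoint works.

The objective is continuous and convex in $\theta$ on $F^+$, and affine in $\lambda_s$ on a compact interval. Sion's minimax theorem [21] therefore allows the infimum and maximum to be exchanged. This gives one $\lambda_s$ that works for all $\theta$.

**Part (c).** We use a standard consequence of the ellipsoid method [12, Chapter 4]. Suppose a convex function on a nonempty rational polytope has Lipschitz constant $2^{\mathrm{poly}}$ and can be evaluated to $b$ bits in time polynomial in $b$ and the input length. Then a rational point of the polytope that minimizes it to accuracy $2^{-\mathrm{poly}}$ can be found in polynomial time.

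Let $C^\circ$ be the infimum of the certificate costs. Apply part (b) and Pinsker's inequality with $g'_s=g_s/2$ and $\eta_s=2/g_s^2$. This gives
$$C^\circ\le U:=\sum_{s\ne s_0}c_s(2/g_s^2+2/g_s).\tag{5}$$
The function $H=\min_sH_s$ is finite, concave and positively homogeneous. Its supremum over the simplex $\Sigma$ of pairs $(\eta,\lambda)$ of cost $1$ is thus $1/C^\circ$. It suffices to find $z\in\Sigma$ and a rational $h$ with
$$1/C^\circ-(U+1)^{-2}\le h\le H(z).$$
Then $z/h$ is a certificate of cost $1/h\le C^\circ+1$.

Use linear programming to find a rational point $\theta^\circ$ in the relative interior of $F$. Each factor $\phi_j(x,v;\cdot)$ with $Q_x(v)>0$ is linear, nonnegative and not identically zero on $F$. Its value at $\theta^\circ$ is therefore positive, and so at least $2^{-\mathrm{poly}}$.

For $0<\rho\le1/2$, put $F^\rho=(1-\rho)F+\rho\theta^\circ\subseteq F^+$. Moving $\theta$ to $(1-\rho)\theta+\rho\theta^\circ$ raises each $-\ln\phi_j$ by at most $2\rho$. The objective in (2) is a constant plus a nonnegative combination of these terms, with total weight at most $n\|z\|_1$. Replacing $F^+$ by $F^\rho$ thus changes $H$ by at most $2\rho n\|z\|_1$. Some $\rho=2^{-\mathrm{poly}}$ makes this error as small as required on $\Sigma$.

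On $F^\rho\times\Sigma$, the objective is $2^{\mathrm{poly}}$-Lipschitz in both arguments. Apply the ellipsoid method to evaluate the modified $H$, and again to maximize it over $\Sigma$. Subtracting the error bounds from the computed value gives $h$. ∎

### B.3 Proof of Theorem 7

Take $Q=P$, $s_0=s_*$ and $F=\{\theta\in\Theta:P^\theta_{s_*}=P_{s_*}\}$. By Lemma 13, $F$ is an explicit rational polytope. The true parameter lies in $F^+$. Take $g_s=(1-\sigma)\Delta_s$, $c_s=\Delta_s$ and $c_{s_*}=1$. Compute a certificate by Lemma 6(c), and output $(\eta_s+\lambda_s)_{s\ne s_*}$.

Since $D_{s_*}=0$ on $F$, Lemma 6(a) shows that the output refutes every required alternative in $F^+$. Given a required alternative in $F\setminus F^+$, mix it with a small positive multiple of the true parameter. The mixture lies in $F^+$ and retains the strict reward inequality. By convexity, none of its divergences is larger. So the original alternative is refuted too, and the output is $\sigma$-feasible.

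For the cost, take any $(\sigma+\epsilon)$-feasible allocation and give $s_*$ weight zero. Lemma 6(b), with $g'_s=g_s-\epsilon\Delta_s$, extends it to a certificate with $\lambda_s\Delta_s\le1/\epsilon$. The output therefore costs at most $C_{\sigma+\epsilon}+(K-1)/\epsilon+1\le C_{\sigma+\epsilon}+K/\epsilon$. ∎

### B.4 Proof of Theorem 8

Implied constants may depend on the fixed instance.

**Length of exploration.** In step 2, $g_s\ge\gamma/2$ and all costs lie in $[\gamma,1]$. By (5), $\|w\|_1=O(\gamma^{-3})$. Steps 1–3 therefore use $O(\tau\gamma^{-3})=O(\tau^{23/20})$ pulls.

**Wrong commitment.** Condition on step 1. Suppose that step 2 is reached and $s_0$ is suboptimal, and let $s$ be an optimal arm. The true parameter lies in $F^+$ almost surely.

If $\mu_{s_0}\le\mu(Q_{s_0})-\gamma/2$, Pinsker's inequality gives $w_{s_0}D(Q_{s_0}\|P_{s_0})\ge1$. Otherwise $\mu_s-\mu(Q_s)>g_s$, and Lemma 6(a) applies. In either case,
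$$\sum_xw_xD(Q_x\|P_x)\ge1.$$
If the test in step 3 passes, then $\bar Q_x=(1-\kappa)Q_x+\kappa Q'_x$ for some distribution $Q'_x$. The entropy of this mixture exceeds the corresponding average of entropies by at most the binary entropy $h_2(\kappa)$. Hence
$$D(\bar Q_x\|P_x)\ge(1-\kappa)D(Q_x\|P_x)-h_2(\kappa).$$
Since $\kappa=\gamma^5$, for large $T$ we obtain
$$\sum_xn_xD(\bar Q_x\|P_x)\ge(1-\kappa)(1+\gamma)\tau-O\big(\tau\gamma^2\ln(1/\gamma)\big)\ge\tau+\gamma\tau/2.$$
By the method of types, this has probability at most $\prod_x(n_x+1)^{|\Omega|}e^{-\tau-\gamma\tau/2}\le1/T$ for large $T$. Wrong commitments thus contribute at most $1$ to the regret. UCB1 contributes $O(\tau)$ [1]. This proves the $O(\ln^2T)$ bound.

**The typical event.** Now assume a unique optimal arm. Let $P_{\min}$ be the smallest positive entry of $P$. Let $E$ be the event that all entries of $Q$, and of $\bar Q$ if it is drawn, are within $\kappa P_{\min}/2$ of those of $P$. Hoeffding's inequality gives $\Pr(E^c)\le\exp(-\Omega(\tau^{1/6}))$. Exploration and UCB1 on $E^c$ therefore contribute $o(1)$.

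On $E$ and for large $T$, we have $s_0=s_*$ and step 2 is reached. The test passes, because $\bar Q\ge(1-\kappa/2)P\ge(1-\kappa)Q$. The regret on $E$ is thus at most
$$(1+o(1))\,\tau\sum_{s\ne s_*}\hat\Delta_sw_s+o(\tau).\tag{6}$$

**Cost of the certificate.** Fix $0<\epsilon'<\epsilon<1$, a number $\zeta>0$, and an $\epsilon$-feasible allocation $\eta^\circ$. We claim there is $W$ with the following property. If $Q$ is entrywise within $1/W$ of $P$, and $\theta\in\Theta$ satisfies $\mu(P_s^\theta)\ge\mu_*-\epsilon'\Delta_s$ for some $s\ne s_*$, then
$$W D(Q_{s_*}\|P^\theta_{s_*})+(1+\zeta)\sum_{x\ne s_*}\eta_x^\circ D(Q_x\|P_x^\theta)\ge1.$$
Otherwise take counterexamples with $W\to\infty$. Along a subsequence, $s$ is fixed and $\theta$ converges. By lower semicontinuity of $D$, the limit satisfies $P^\theta_{s_*}=P_{s_*}$ and $\sum_x\eta^\circ_xD(P_x\|P_x^\theta)\le1/(1+\zeta)$. It also satisfies $\mu(P_s^\theta)>\mu_*-\epsilon\Delta_s$. This contradicts $\epsilon$-feasibility.

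On $E$ and for large $T$, apply Lemma 6(b) to these weights, with $g'_s=\mu_*-\epsilon'\Delta_s-\mu(Q_s)$. We have $g_s-g'_s=\epsilon'\Delta_s+o(1)$ and $\gamma W=o(1)$. The computed certificate therefore costs at most
$$(1+\zeta)\sum_s\eta_s^\circ\Delta_s+(K-1)/\epsilon'+1+o(1).$$
Substitute in (6). Let $\zeta\downarrow0$ and $\epsilon'\uparrow\epsilon$, and take the infimum over $\eta^\circ$ and $\epsilon$. ∎

## C The Two Relaxations

### C.1 Proof of Proposition 9

Let $\Phi(\theta)$ list all factors $\phi_j(x,v;\theta_j)$ with $x\in\mathcal I$ and $v$ consistent with $x$. This map is linear, and its range is a polytope. The set $\Phi(\Gamma)$ is compact and lies in the relative interior of that polytope. Its coordinates are bounded away from zero.

Fix $\epsilon\in(0,1/3)$ and put $t=1/(1-3\epsilon)$. Let $\psi(z)=z-\ln(1+z)$. Since $\psi(tz)/\psi(z)\to t^2$ as $z\to0$, we have $\psi(tz)\le t^3\psi(z)$ for small $|z|$.

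Let $P$ come from $\theta^0\in\Gamma$, and write $D_x(\theta)=D(P_x\|P_x^\theta)$. For any $\theta$, write $\Phi(\theta)=\Phi(\theta^0)(1+z)$ entrywise. By (4) and Pinsker's inequality, $z\to0$ as $\max_xD_x(\theta)\to0$, uniformly over $\Gamma$. So there is $W$, independent of $\theta^0$, such that $\max_xD_x(\theta)<1/W$ has two consequences:

- $\psi(tz)\le t^3\psi(z)$ entrywise;
- $\Phi(\theta^0)(1+tz)=\Phi(\theta')$ for some canonical SCM $\theta'$.

Replacing only the $j$th component of $\theta^0$ by $\theta_j$ gives a probability distribution. Hence the entries $z_j$ belonging to arm $x$ and component $j$ have mean zero under $P_x$. It follows that $D_x(\theta)=\sum_j\mathbb E_{P_x}\psi(z_j)$, and likewise for $\theta'$. Using also $\ln(1+z)\le z$, we obtain
$$D_x(\theta')\le t^3D_x(\theta),\qquad \ell(P_s,P_s^{\theta'})\ge t\,\ell(P_s,P_s^\theta)-t^3D_s(\theta).\tag{7}$$

Let $\eta$ be feasible. We claim that $t^3\eta_s+W+t^2/(\epsilon\Delta_s)$ is $\epsilon$-feasible. Suppose it fails to refute some $\theta$ with $P^\theta_{s_*}=P_{s_*}$ and $\mu(P_s^\theta)-\mu_s>(1-\epsilon)\Delta_s$.

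Then $\max_xD_x(\theta)<1/W$, so $\theta'$ exists. By (4), $P^{\theta'}_{s_*}=P_{s_*}$. Also $D_s(\theta)<\epsilon\Delta_s/t^2$. Lemma 5 and (7) give
$$\mu(P_s^{\theta'})-\mu_s>t(1-2\epsilon)\Delta_s-t\epsilon\Delta_s=\Delta_s.$$
Thus $\eta$ refutes $\theta'$. By (7), $t^3\eta$ refutes $\theta$, a contradiction.

We conclude that $C_\epsilon\le t^3C+K(W+t^2/\epsilon)$. Choose $\epsilon$ so that $t^3\le1+\zeta$. ∎

### C.2 Proof of Proposition 10

For $M\in\{-1,0,1\}^{m\times m}$, let $\operatorname{val}(M)=\max_{a,b\in[-1,1]^m}a^\top Mb$. The maximum is attained at sign vectors, so it is an integer. For a signed edge–vertex incidence matrix, padded with zeros, it is twice the maximum cut. Deciding whether $\operatorname{val}(M)\ge k$, for a given $1\le k\le m^2$, is therefore NP-hard.

The graph has edges $I\to A\leftarrow X$ and $J\to B\leftarrow X'$, and bidirected edges $X\leftrightarrow A$ and $X'\leftrightarrow B$. The parents of $Y$ are $I,J,X,A,B$. This graph is nested.

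Fix $\delta\in(0,1/2]$ and $\chi\in\{0,1\}$. In the true model, all nodes except $Y$ are independent and ignore their parents. The node $I$ is uniform on $\{0,\dots,m\}$, and $J$ is uniform on $\{1,\dots,m\}$. The nodes $A,B$ are fair signs. The binary nodes $X,X'$ each equal $0$ with probability $\delta$. With $M_{0j}=0$, the reward is Bernoulli with mean
$$\frac12+\frac{M_{IJ}AB+\chi A\,\mathbb 1\{I=0\}}4+c\,\mathbb 1\{X=0\},\qquad c=\frac{\delta(k-1/2)/m+\chi}{4(m+1)}\le\frac14.$$
The arms are $s_*=do(\emptyset)$ and $s=do(X=1,X'=1)$. The gap is $\Delta_s=c\delta$.

Consider a model with $P'_{s_*}=P_{s_*}$. It has the true laws of $I$ and $J$, and the true conditional law of $Y$. The response $f_A(i,1)$ is a fair sign given that $X$ naturally equals $1$. It is unconstrained when $X$ naturally equals $0$. The same holds for $B$ and $X'$.

Under $s$, the signs $A$ and $B$ are therefore independent given $(I,J)=(i,j)$, with means $\delta a_i$ and $\delta b_j$. Every choice of $a_i,b_j\in[-1,1]$ is possible. Consequently, $D(P_s\|P'_s)\le-\ln(1-\delta^2)\le2\delta^2$, and
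$$\max_{P'}\ \mu(P'_s)-\mu_s=\frac{\delta^2\operatorname{val}(M)/m+\chi\delta}{4(m+1)}.$$
If $\operatorname{val}(M)\ge k$, this exceeds $\Delta_s$, and $C\ge c/(2\delta)>0$. If $\operatorname{val}(M)\le k-1$, then $C=0$.

For (i), take $\chi=1$ and $\delta=2^{-N}/(8(m+1))$. For (ii), take $\chi=0$ and $\delta=1/2$. When $\operatorname{val}(M)\le k-1$, the largest possible increase is then at most $(1-1/(2k-1))\Delta_s\le(1-1/N)\Delta_s$. Hence $C_{1/N}=0$. ∎
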